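# Why Stop at Two? A Total Interweaving Strategy (TIS) for Multilevel Models on Arbitrary Designs

Claude

*Autonomous unpublished manuscript*

The ancillarity–sufficiency interweaving strategy (ASIS) of Yu and Meng combines two parameterizations of a multilevel model. Such a model usually has exponentially many, because each term can be centered or not. This article interweaves all of them. The posteriors considered are products of positive univariate factors of linear forms in $N$ unknowns, which includes generalized linear mixed models with fixed variance components. Each step of the total interweaving strategy (TIS) draws a parameterization from a weighted determinantal distribution and updates one coordinate.

For smooth log-concave factors with positive curvature, TIS with curvature weights has spectral gap at least $1/\{N(1+2\sqrt\kappa+5\kappa)\}$, where $\kappa$ measures how fast the curvature changes. Independent coordinates would give $1/N$. For logistic and Poisson models with proper normal priors, $\kappa$ is at most the largest prior variance of a linear predictor, whatever the design, sample size, and responses. With constant weights, TIS is geometrically ergodic for every proper posterior whose factors are continuous with power-law or rapidly decreasing tails. The corresponding conjecture for ASIS fails in a three-group model, and a list of parameterizations that protects against all such tails can need exponentially many members.

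**Key Words:** Centered parameterization; Data augmentation; Geometric ergodicity; Gibbs sampler; GLMM; Heavy tails; Non-centered parameterization; Spectral gap; Volume sampling.

## 1. TWO PARAMETERIZATIONS ARE TOO FEW

A Gibbs sampler can be excellent in one parameterization of a multilevel model and useless in another, and the data decide which. Yu and Meng (2011) proposed to avoid the choice by interweaving the centered and non-centered parameterizations. Their article raises two hopes. One is *efficiency*: interweaving might remove the slowdown caused by posterior dependence, as it does in their toy model. The other is *robustness*: they conjectured (their Section 5.2) that under mild conditions ASIS is geometrically ergodic however its two ingredients behave.

A pair of parameterizations cannot fulfil either hope in general, because one group may need centering while another needs the opposite. This article shows that both hopes are fulfilled, for broad classes of models, once *all* the natural parameterizations are interwoven. They need not be enumerated, since one can be drawn at random in polynomial time.

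Earlier guarantees for Gibbs samplers depend on the structure or the conditioning of the problem. Papaspiliopoulos and Roberts (2008) showed how tails determine which of the two classical parameterizations is geometrically ergodic. Zanella and Roberts (2021) found exact rates for normal models and proposed group-specific centering. Papaspiliopoulos, Stumpf-Fétizon, and Zanella (2023) developed scalable samplers, with theory for normal likelihoods. Ascolani and Zanella (2024) obtained dimension-free mixing for two-level models with randomly generated data.

For general strongly log-concave targets, Ascolani, Lavenant, and Zanella (2024) bounded the relaxation time by $N$ times a condition number, and Power (2026) extended their result to non-uniform scans. In logistic regression that condition number can grow with the sample size under every linear reparameterization. In Poisson regression it is typically infinite. Theorem 1 below involves no condition number.

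Several ingredients are borrowed:

- The identity in Lemma 1 is familiar from volume sampling (Dereziński and Warmuth 2018). Related identities have been used in coordinate descent (Rodomanov and Kropotov 2020; Mutný, Dereziński, and Krause 2020).
- The Hessian metric removes conditioning from the Newton–Langevin diffusion (Chewi et al. 2020) and from Dikin walks (Kannan and Narayanan 2012; Laddha, Lee, and Vempala 2020). These processes move all coordinates at once.
- The proof of Theorem 1 adapts the $L^2$ method of Hörmander (1965), a standard route to the inequality of Brascamp and Lieb (1976). Kook and Vempala (2026) give a functional-analytic treatment of hit-and-run and coordinate hit-and-run on convex bodies.
- The proof of Theorem 2 uses sign-preserving decompositions into elementary vectors (Rockafellar 1969).

Section 2 defines TIS and states the efficiency theorem. Section 3 applies it to mixed models. Section 4 treats robustness, and Section 5 discusses limitations. The three theorems are proved in the appendices.

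## 2. DEFINING AND EXPLAINING TIS

### 2.1 Natural Parameterizations

Consider the one-way model with a flat prior on $\theta$:
$$x_i\mid\theta\sim N(\theta,1),\qquad y_i\mid x_i\sim N(x_i,1/b_i),\qquad i=1,\dots,n. \tag{2.1}$$
The centered update of $\theta$ holds every $x_i$ fixed. The non-centered update holds every $x_i-\theta$ fixed.

Take $b_1=n$ and $b_i=1/n$ for $i>1$. The posterior variance of $\theta$ exceeds $1/2$, but both conditional variances are at most $1/n$. In stationarity an ASIS iteration therefore moves $\theta$ by at most $8/n$ in mean square, so its lag-one autocorrelation is at least $1-8/n$. The useful move centers the first group and no other.

To describe all such moves, let $u\in\mathbb R^N$ collect the parameters and latent variables. Throughout, the posterior is a proper density
$$\pi(u)\propto\prod_{e=1}^m f_e(a_e^\top u), \tag{2.2}$$
where the $f_e$ are positive and continuous and the nonzero vectors $a_e$ span $\mathbb R^N$. Prior and likelihood terms are treated alike. With variance components fixed, (2.2) covers nested, crossed, spatial, and autoregressive effects, with any covariates.

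A *natural parameterization* is a set $B$ of $N$ indices for which the $a_e$, $e\in B$, are linearly independent. Its coordinates are the forms $a_e^\top u$, $e\in B$. Updating one coordinate holds fixed a set $F$ of $N-1$ independent forms. It therefore moves $u$ along the vector $c_F$ defined by
$$c_F^\top v=\det\big((a_e)_{e\in F},\,v\big).$$
Sums over $F$ always range over these independent sets. In (2.1), with $n\ge2$, such a move either changes a single $x_i$ or shifts $\theta$ together with an arbitrary subset of the $x_i$.

### 2.2 Interweaving All of Them

Give each factor a positive continuous weight function $w_e$, always evaluated at $a_e^\top u$. Put
$$H(u)=\sum_e w_e\,a_ea_e^\top,\qquad h_F(u)=c_F^\top H(u)c_F,\qquad w_B=\prod_{e\in B}w_e .$$

**Total Interweaving Strategy (TIS):**

*Step 1.* Draw a natural parameterization $B$ with probability $w_B\det\big((a_e)_{e\in B}\big)^2/\det H(u)$.

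*Step 2.* Delete a uniformly chosen element of $B$, leaving $F$.

*Step 3.* Move to $u+sc_F$, where $s$ has density proportional to
$$\pi(u+sc_F)\,\frac{h_F(u+sc_F)}{\det H(u+sc_F)}. \tag{2.3}$$

The probabilities in Step 1 sum to one by the Cauchy–Binet formula. They define a determinantal distribution, which can be sampled in polynomial time (Hough et al. 2006). As in ASIS, passing between parameterizations is a deterministic change of coordinates. With constant weights, Step 3 is an ordinary Gibbs update.

Steps 1 and 2 select $F$ with probability
$$p_F(u)=\frac{w_F\,h_F(u)}{N\det H(u)}. \tag{2.4}$$
Because $w_F$ is constant along $c_F$, (2.3) is a conditional density of the joint law $\pi(u)p_F(u)$. Thus TIS is a data augmentation algorithm whose missing data are $F$ and the line $u+\mathbb Rc_F$; compare Andersen and Diaconis (2007). In particular, it is reversible for $\pi$ and has nonnegative spectrum. Its Dirichlet form is
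$$\mathcal E(\phi)=\sum_F\inf_g\int(\phi-g)^2p_F\,d\pi, \tag{2.5}$$
where $g$ ranges over functions that are constant along $c_F$.

Write $\mathrm{gap}=\inf_\phi\mathcal E(\phi)/\mathrm{Var}_\pi(\phi)$. This is the *speed* of Yu and Meng, and the $L^2$ geometric rate is $1-\mathrm{gap}$. Geometric ergodicity is meant in this $L^2$ sense.

### 2.3 Why Should a Random Parameterization Be a Good One?

**Lemma 1.** *At every $u$,*
$$\sum_F Np_F\,\frac{c_Fc_F^\top}{h_F}=H^{-1}. \tag{2.6}$$

*Proof.* Cauchy–Binet gives $\det(H+vv^\top)-\det H=\sum_Fw_F(c_F^\top v)^2$. The left side equals $(v^\top H^{-1}v)\det H$. Now use (2.4). ∎

For a normal target with precision $H$, the directions $c_1,\dots,c_N$ of a system of independent coordinates satisfy $\sum_jc_jc_j^\top/(c_j^\top Hc_j)=H^{-1}$. Yu and Meng looked to Basu's theorem for independence of this kind. There may be no natural parameterization that has it, but by (2.6) the random one satisfies the same identity on average.

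Beyond the normal case, suppose that each $V_e=-\log f_e$ is infinitely differentiable with $V_e''>0$. Use the *curvature weights* $w_e=V_e''$, so that $H$ is the Hessian of $-\log\pi$. Put
$$k_e=\max\{(w_e'/w_e)^2,\ w_e''/w_e\},$$
and suppose that for some finite $\kappa\ge0$,
$$\sum_e\big(a_e^\top H^{-1}a_e\big)\,k_e\,w_e\,a_ea_e^\top\preceq\kappa H\qquad\text{at every }u. \tag{2.7}$$
It suffices that $k_e\,a_e^\top H^{-1}a_e\le\kappa$ for every $e$ and $u$. In words, each curvature should change at a bounded relative rate on the scale of the local standard deviation of its argument. Different factors may have curvatures of entirely different sizes.

**Theorem 1.** *Use curvature weights and assume (2.7).*

*(a) TIS satisfies*
$$\mathrm{gap}\ \ge\ \frac1{N(1+2\sqrt\kappa+5\kappa)}. \tag{2.8}$$

*(b) Replace Step 3 by one Metropolis–Hastings step for (2.3), proposing $s$ uniformly on $[-r,r]$ with $r=\{(1+\kappa)h_F(u)\}^{-1/2}$. The resulting chain has $\mathrm{gap}\ge c_0/\{N(1+\kappa)\}$, where $c_0>0$ is a universal constant.*

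In (b) the gap is defined through the chain's own Dirichlet form, so its lazy version has rate $1-\mathrm{gap}/2$.

For a normal posterior $\kappa=0$, and (2.8) is then optimal in the following sense. Standardize the target, and consider any sampler that makes a conditional draw along a direction chosen independently of the state. The Dirichlet forms of the $N$ coordinate functions sum to one, so its gap is at most $1/N$. TIS attains this limit on every design, using only natural moves.

## 3. TIS FOR GENERALIZED LINEAR MIXED MODELS

### 3.1 Application: Arbitrary Designs and Responses

Let $u$ have a proper normal prior, written as a product of univariate normal factors of linear forms. Let the remaining factors be likelihood terms, possibly with offsets. Denote by $\tau^2$ the largest prior variance of a linear predictor.

**Corollary 1.** *For binomial-logit and Poisson-log likelihoods, TIS with curvature weights satisfies*
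$$\mathrm{gap}\ge\frac1{N(1+2\tau+5\tau^2)}$$
*for every design, sample size, and vector of responses. For binary probit likelihoods, Theorem 1 holds with $\kappa=C\tau^2\log(2+m\tau^2)$, where $C$ is universal.*

*Proof.* Prior factors have $k_e=0$. Since $H$ dominates the prior precision, every likelihood factor has $a_e^\top H^{-1}a_e\le\tau^2$, or equivalently $a_ea_e^\top\preceq\tau^2H$.

A Poisson factor has $w''=w'=w$. A binomial factor with success probability $p$ has $w'/w=1-2p$ and $w''/w=1-6p(1-p)$. In both cases $k_e\le1$, so (2.7) holds with $\kappa=\tau^2$.

For a probit factor $\Phi(t)$, let $M(t)=t+\Phi'(t)/\Phi(t)$. Then $M$ and $M'=1-w$ are the mean and variance of $N(t,1)$ truncated to $(0,\infty)$. A log-concave law on $(0,\infty)$ has variance at most its squared mean, so $0<M'\le M^2$. Also $M\le1+t_+$. Differentiating $w=M\Phi'/\Phi$ gives
$$(\log w)'=M'/M-M,\qquad(\log w)''\le M''/M\le w\le1 .$$
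Hence $k\le2(1+t_+)^2$. For $t\ge0$ we have $w\le2(1+t)\Phi'(t)$, and so $kw\le Ce^{-t^2/4}$.

Split the sum in (2.7) at $t_0=2\sqrt{\log(2+m\tau^2)}$. Terms with $t\le t_0$ contribute at most $2\tau^2(1+t_0)^2H$. The others contribute at most $Cm\tau^4e^{-t_0^2/4}H\preceq C\tau^2H$. ∎

The corollary covers the Poisson time series that motivated ASIS, once its autoregressive parameters are fixed and its regression coefficients have a proper normal prior. The bound does not involve the counts or exposures. At a given marginal variance, it does not involve the autocorrelation either.

### 3.2 Application: Nested Hierarchies at Linear Cost

Let the unknowns $x_v$ sit on the $N$ nodes of a rooted tree of depth $D\ge1$. Suppose that there is one factor in $x_i-x_j$ for each link $ij$, and at most one factor in $x_v$ for each node. Count one operation for each arithmetic step, random draw, or evaluation of a factor or its weight.

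**Proposition 1.** *After $O(N)$ initialization, a step of the sampler in Theorem 1(b) takes $O(D)$ expected operations. Its expected cost per relaxation time $1/\mathrm{gap}$ is therefore $O\{(1+\kappa)DN\}$.*

*Proof.* Add a ground node, joined to each $v$ that has a node factor. Let $g_v$ be the weight of that factor, or zero if there is none. Natural parameterizations are the spanning trees of this graph, and their determinants are $\pm1$.

Match each node with the first edge on its path to ground. Step 2 then amounts to choosing a uniform node $v$. The move shifts the set $S$ of nodes whose paths to ground pass through $v$.

For neighbors $i,j$, delete the link $ij$ and consider the branch containing $j$, together with ground. Let $Z$ be the total weight of its spanning trees. Let $Z'$ be the total weight of its two-component spanning forests that separate $j$ from ground. The effective conductance $C_{j\to i}=Z/Z'$ satisfies
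$$C_{j\to i}=g_j+\sum_{l\sim j,\ l\ne i}\frac{w_{jl}C_{l\to j}}{w_{jl}+C_{l\to j}}. \tag{3.1}$$

In a spanning tree of the whole graph, there are three possibilities for the link $ij$. It is absent, or it leads $j$ to ground through $i$, or it leads $i$ to ground through $j$. The branch and link then have total weight $Z$, $w_{ij}Z'$, or $w_{ij}Z$, respectively. So $S$ can be grown from $v$ as follows.

1. Choose the exit of $v$. It is ground with weight $g_v$, or a neighbor $j$ with weight $w_{vj}C_{j\to v}/(w_{vj}+C_{j\to v})$.
2. Let each new neighbor $j$ of a node $i\in S$, other than the exit, join $S$ independently with probability $w_{ij}/(w_{ij}+C_{j\to i})$.

Store the conductances directed toward the root, and the total conductance at the root. The opposite conductances are needed only on the path from the root to $v$. Equation (3.1) gives them in $O(D)$ operations by subtraction.

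Gaussian elimination from the leaves expresses $\det H$ as the root's total conductance times $\prod_j(w_{ij}+C_{j\to i})$, where $i$ is the parent of $j$. Shifting $S$ changes these terms, and the stored values, only at $S$, its children, and its ancestors. A step therefore costs $O(D+\sum_{i\in S}\deg i)$.

A path to ground contains at most $2D+1$ nodes of the hierarchy, so $\Pr(i\in S)\le(2D+1)/N$. The degrees sum to less than $2N$, which completes the proof. ∎

In (2.1), when $\theta$ is the chosen node, each group other than the exit is non-centered with probability $1/(1+b_i)$, its usual shrinkage factor. For the unbalanced example, the cost per relaxation time is $O(n)$, against at least order $n^2$ for ASIS.

## 4. ROBUSTNESS OF TOTAL INTERWEAVING

### 4.1 Under Regular Tails, Propriety Is Enough

We now drop log-concavity. Say that $f_e$ has *regular tails* if, separately at $+\infty$ and $-\infty$, one of the following holds.

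**T1.** For some $\alpha\ge0$, $|t|^\alpha f_e(t)$ is eventually bounded above and away from zero.

**T2.** For every $\alpha$, $|t|^\alpha f_e(t)$ is eventually nonincreasing in $|t|$.

Normal, Laplace, exponential-power, and Student $t$ densities qualify. So do logit, probit, Poisson, and interval-censored normal likelihoods.

**Theorem 2.** *Suppose that (2.2) is proper and every factor has regular tails. Then TIS has a positive gap for any weights bounded above and away from zero, and in particular for constant weights.*

The design is arbitrary, heavy and light tails may be mixed, and the posterior may be multimodal. The reason is geometric. From any point, $N$ natural moves lead to the origin without increasing any $|a_e^\top u|$. No factor has to be pushed farther into its tail so that another can return.

### 4.2 Short Lists Do Not Suffice

A *scheme* built from a list of Gibbs updates means any finite combination of them by composition and fixed-probability mixing. This includes interweaving and alternating.

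Consider the one-way model with a flat prior on $\theta$ and independent terms
$$x_i-\theta\sim t_2,\qquad y_i-x_i\sim\begin{cases}\text{Cauchy},&i\in K,\\ N(0,1),&i\notin K,\end{cases}\qquad i=1,\dots,n. \tag{4.1}$$
The *$S$-update* is the Gibbs update that shifts $\theta$ and $(x_i)_{i\in S}$ together. ASIS uses $S=\emptyset$ and $S=\{1,\dots,n\}$.

**Theorem 3.** *The following hold for all values of the observations.*

*(a) If $n\ge3$ and $|K|=n-1$, ASIS for (4.1) is not geometrically ergodic.*

*(b) Let $4$ divide $n$, and let $\mathcal L$ be a list of fewer than $(4/3)^{n/4}$ subsets. There is a $K$ for which no scheme is geometrically ergodic if it is built from updates of the $x_i$ given $\theta$ and $S$-updates with $S\in\mathcal L$.*

*(c) Suppose all ten differences $x_i-x_j$ among five items are observed with independent Cauchy errors. Fix one item at zero and give the others a flat prior. Then no natural parameterization has a geometrically ergodic Gibbs sampler.*

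Theorem 2 applies to all three cases. Part (a) refutes the conjecture of Yu and Meng under any reading of "mild conditions" that admits (4.1). Part (b) concerns lists chosen before the tails are known. Part (c) shows that even known tails may leave no good single choice: all 125 natural parameterizations fail, yet interweaving them succeeds.

## 5. LIMITATIONS AND OPEN PROBLEMS

Unknown variance components fall outside (2.2). TIS can update the other unknowns given the variances, but nothing here bounds the rate of the joint chain.

Theorem 1 counts one-dimensional updates. For nested models these are cheap. For a dense design each requires matrix computations, and no saving in arithmetic over other Hessian-based samplers is claimed. The theorem also bounds a relaxation time, so a start far from equilibrium incurs the usual logarithm of the initial $\chi^2$ divergence.

Corollary 1 weakens as the prior becomes vague, and Theorem 2 gives no useful numerical rate. It remains open whether other weights give a gap of order $1/N$ for all log-concave factors, including hard constraints.

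## APPENDIX A: PROOF OF THEOREM 1

Write $U=-\log\pi$, $q_F=Np_F$, $\mu_F=q_F\pi$, and $\Psi_F=-\log\mu_F$. Let $\partial_v$ denote differentiation along $v$, and abbreviate $\partial_{c_F}$ to $\partial_F$. Matrix norms $|\cdot|$ are Hilbert–Schmidt, and $\|\cdot\|$ is the norm of $L^2(\pi)$.

The pointwise inequalities below are unaffected by linear changes of coordinates and by rescaling the $c_F$. To check one at a given point, we may thus *normalize* so that $H=I$ and $|c_F|=1$ there. Lemma 1 then reads $\sum_Fq_Fc_Fc_F^\top=I$.

### A.1 Two Local Estimates

Normalize, and put $b_e=\sqrt{w_e}\,a_e$, so that $\sum_e b_eb_e^\top=I$. For a vector $v$, let $z_e=(w_e'/w_e)a_e^\top v$. Then $\partial_vH=\sum_ez_eb_eb_e^\top$. Using $z_ez_l\le(z_e^2+z_l^2)/2$ and (2.7),
$$|\partial_vH|^2=\sum_{e,l}z_ez_l(b_e^\top b_l)^2\le\sum_ez_e^2|b_e|^2\le\kappa|v|^2. \tag{A.1}$$

Along $c=c_F$, the function $\Psi_F$ equals $U+\log\det H-\log h_F$ plus a constant. Hence
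$$\partial_F^2\Psi_F=1+\sum_ew_e''(a_e^\top c)^2\{|a_e|^2-(a_e^\top c)^2\}-\big\{|\partial_cH|^2-(c^\top\partial_cH\,c)^2\big\}.$$
Both braces are nonnegative, and $w_e''\le k_ew_e$ with $k_e\ge0$. By (2.7), the sum over $e$ is at most $\kappa$. In the original coordinates we obtain
$$\partial_F^2\Psi_F\le(1+\kappa)h_F,\qquad|\partial_Fh_F|\le\sqrt\kappa\,h_F^{3/2}, \tag{A.2}$$
where the second inequality follows from (A.1).

### A.2 Splitting a Vector Field Among the Natural Directions

For $\psi\in C_c^\infty(\mathbb R^N)$, define
$$\xi=H^{-1}\nabla\psi,\qquad\gamma=-\pi^{-1}\operatorname{div}(\pi\xi),\qquad\eta_F=\partial_F\psi/h_F .$$
Lemma 1 gives $\xi=\sum_Fq_F\eta_Fc_F$, and hence
$$\pi\gamma=-\sum_F\partial_F(\mu_F\eta_F). \tag{A.3}$$

**Lemma A.1.** *With $C_\kappa=1+2\sqrt\kappa+5\kappa$,*
$$\sum_F\int\big\{(\partial_F\eta_F)^2+(1+\kappa)h_F\eta_F^2\big\}\mu_F\,du\le C_\kappa\|\gamma\|^2 .$$

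*Proof.* Let $A$ be the Jacobian matrix of $\xi$. Two integrations by parts give
$$\|\gamma\|^2=\int\{\operatorname{tr}(A^2)+\xi^\top H\xi\}\,d\pi. \tag{A.4}$$
We compare integrands at a normalized point.

Since $H$ is a Hessian, $(\partial_vH)\xi=(\partial_\xi H)v$. Differentiating $H\xi=\nabla\psi$ therefore gives $A=\nabla^2\psi-\partial_\xi H$. This matrix is symmetric, so the integrand of (A.4) is $|A|^2+|\xi|^2$.

For $c=c_F$, we have $\eta_F=c^\top\xi$ and
$$\partial_F\eta_F=c^\top Ac+c^\top(\partial_\xi H)c-(c^\top\partial_cH\,c)(c^\top\xi).$$
Lemma 1 gives $\sum_Fq_F(c_F^\top\xi)^2=|\xi|^2$. For any matrix $M$, it also gives
$$\sum_Fq_F(c_F^\top Mc_F)^2\le\sum_Fq_F|Mc_F|^2=|M|^2.$$
By Minkowski's inequality and (A.1),
$$\sum_Fq_F\big\{(\partial_F\eta_F)^2+(1+\kappa)\eta_F^2\big\}\le\big(|A|+2\sqrt\kappa|\xi|\big)^2+(1+\kappa)|\xi|^2 .$$
The right side is at most $C_\kappa(|A|^2+|\xi|^2)$. ∎

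**Lemma A.2.** *The functions $\gamma$ are dense among the mean-zero functions in $L^2(\pi)$.*

*Proof.* They form a linear space of mean-zero functions. Suppose that $\phi\in L^2(\pi)$ is orthogonal to all of them. Then $\operatorname{div}(\pi H^{-1}\nabla\phi)=0$ in distributions, so $\phi$ is smooth by elliptic regularity.

Let $d$ be distance from the origin in the Riemannian metric $H$. By (A.1), $H\succeq e^{-\sqrt\kappa\,\ell}H(0)$ along any curve of length $\ell$ from the origin. Thus $d$-balls are bounded, and $\chi=(1-d/R)_+$ is Lipschitz with compact support.

Testing the equation against $\chi^2\phi$ and applying Cauchy–Schwarz yields
$$\int\chi^2\,\nabla\phi^\top H^{-1}\nabla\phi\,d\pi\le4\int\phi^2\,\nabla\chi^\top H^{-1}\nabla\chi\,d\pi\le4R^{-2}\|\phi\|^2 .$$
Letting $R\to\infty$ shows that $\phi$ is constant. ∎

### A.3 Proof of Part (a)

On a line, for $\mu=e^{-\Psi}$ and compactly supported Lipschitz $\eta$, integration by parts gives
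$$\int\frac{\{(\mu\eta)'\}^2}{\mu}=\int(\eta'^2+\Psi''\eta^2)\mu. \tag{A.5}$$
Let $\phi\in L^2(\pi)$, and let $g_F\in L^2(\mu_F)$ be constant along $c_F$. By (A.3),
$$\int\phi\gamma\,d\pi=-\sum_F\int(\phi-g_F)\,\partial_F(\mu_F\eta_F)\,du .$$
Apply Cauchy–Schwarz, followed by (A.5), (A.2), and Lemma A.1. Minimizing over the $g_F$ gives
$$\Big(\int\phi\gamma\,d\pi\Big)^2\le N\mathcal E(\phi)\,C_\kappa\|\gamma\|^2 .$$
By Lemma A.2, $\mathrm{Var}_\pi(\phi)\le NC_\kappa\mathcal E(\phi)$. ∎

### A.4 Proof of Part (b)

Here $C$ denotes universal constants. Fix $F$ and a line parallel to $c_F$, and drop the subscript. By (A.2), the proposal radius $r(s)$ is $\tfrac12$-Lipschitz and $\Psi''\le r^{-2}$. The Dirichlet form of the Metropolis step on this line, relative to $\mu$, is
$$\mathcal D(\phi)=\frac12\iint_{|s-t|\le\min\{r(s),r(t)\}}\{\phi(s)-\phi(t)\}^2\min\Big\{\frac{\mu(s)}{2r(s)},\frac{\mu(t)}{2r(t)}\Big\}\,ds\,dt .$$

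Partition the line by points $s_k$, $k\in\mathbb Z$, with $s_{k+1}=s_k+r_k/20$ and $r_k=r(s_k)$. Let $\chi_k$ be the piecewise linear hat functions on $I_k=[s_{k-1},s_{k+1}]$. They sum to one, $|\chi_k'|\le C/r_k$, and $|I_k|\le r_k/9$.

Let $s^*$ maximize $\mu$ on $I_k$. Let $J_k$ be an interval of length $r_k/9$ that starts at $s^*$ and runs in a direction in which the derivative of $\Psi$ at $s^*$ is nonpositive. On $I_k\cup J_k$ we have $8/9\le r/r_k\le10/9$, and so $\Psi''\le2/r_k^2$.

Taylor's theorem now gives $\mu(t)\ge\mu(s^*)/2$ on $J_k$. Consequently every $(s,t)\in I_k\times J_k$ lies in the range of integration of $\mathcal D$, and the minimum there is at least $\mu(s)/(5r_k)$. If $\bar\phi_k$ is the Lebesgue average of $\phi$ over $J_k$, Jensen's inequality gives
$$\sum_k\int_{I_k}(\phi-\bar\phi_k)^2\mu\le C\,\mathcal D(\phi).$$

Write $\int\phi(\mu\eta)'=\sum_k\int(\phi-\bar\phi_k)(\mu\chi_k\eta)'$. Cauchy–Schwarz and (A.5), applied to each $\chi_k\eta$, yield
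$$\Big(\int\phi\,(\mu\eta)'\Big)^2\le C\,\mathcal D(\phi)\int\{\eta'^2+(1+\kappa)h\eta^2\}\mu .$$
Integrating $\mathcal D(\phi)$ over lines and summing over $F$ gives $N$ times the Dirichlet form of the chain. Equation (A.3), Cauchy–Schwarz, and Lemmas A.1 and A.2 finish the proof as in part (a). ∎

## APPENDIX B: PROOFS FOR SECTION 4

### B.1 Proof of Theorem 2

Constants $C$ may depend on the model and the weights, but not on $\phi$ or on the number $\varepsilon$ introduced below. The $p_F$ are bounded away from zero. Hence, for every $F$,
$$\inf_g\|\phi-g\|^2\le C\mathcal E(\phi), \tag{B.1}$$
where $g$ is constant along $c_F$.

Give each tail its exponent $\alpha$ in case T1, and $\alpha=N+1$ in case T2. By positivity and continuity,
$$(1+|t|)^\alpha f_e(t)\le C(1+|t'|)^\alpha f_e(t')\quad\text{for }t'\text{ between }0\text{ and }t, \tag{B.2}$$
where $\alpha$ belongs to the tail on the side of $t$.

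*Cones.* The hyperplanes $a_e^\top u=0$ cut $\mathbb R^N$ into pointed polyhedral cones, whose extreme rays are spanned by vectors $\pm c_F$. By Carathéodory's theorem, $\mathbb R^N$ is covered by finitely many cones
$$\Gamma=\Big\{\sum_{j=1}^Ns_jv_j:\ s_j\ge0\Big\}.$$
Here the $v_j$ are linearly independent vectors of the form $\pm c_F$, and no form changes sign on $\Gamma$. In particular, $|a_e^\top u|=\sum_js_j|a_e^\top v_j|$. Let $\alpha_e$ be the exponent for the sign of $a_e^\top u$ on $\Gamma$.

*Using propriety.* For nonempty $J\subseteq\{1,\dots,N\}$, let $E_J$ be the set of $e$ with $a_e^\top v_j\ne0$ for some $j\in J$. We claim that
$$\sum_{e\in E_J}\alpha_e>|J|. \tag{B.3}$$
This is immediate if one of these tails is of type T2. Otherwise, consider the region with $s_j\in[R,2R]$ for $j\in J$ and $s_j\in[0,1]$ for $j\notin J$. Its probability is at least a positive multiple of $R^{|J|-\sum_{E_J}\alpha_e}$. That probability must tend to zero as $R\to\infty$, which proves (B.3).

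Let $\delta>0$ be the smallest excess in (B.3) over all $\Gamma$ and $J$.

*Covering the tails.* For $0<\varepsilon<1$, put
$$\Omega_{\Gamma,J}=\{u\in\Gamma:\ \varepsilon s_j\ge1\text{ for }j\in J,\ \text{ and }\ \varepsilon s_j\ge s_i\text{ for }j\in J,\ i\notin J\}.$$
If $\max_js_j>\varepsilon^{-N}$, one of the $N$ intervals $(\varepsilon^{-k},\varepsilon^{-k-1}]$, $0\le k<N$, contains no $s_j$. Taking $J$ to index the coordinates above that interval puts $u$ in $\Omega_{\Gamma,J}$. These sets therefore cover the complement of a bounded set, and their number does not depend on $\varepsilon$.

*Contracting.* Fix $\Omega=\Omega_{\Gamma,J}$. Let $T$ be the linear map that multiplies $s_j$ by $\varepsilon$ for each $j\in J$. Forms outside $E_J$ are unchanged. For $e\in E_J$ and $u\in\Omega$, we have $|a_e^\top u|\ge C^{-1}\min_{j\in J}s_j$, and hence
$$1+|a_e^\top Tu|\le C\varepsilon|a_e^\top u| .$$
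By (B.2) and (B.3), $\pi(u)\le C\varepsilon^{|J|+\delta}\pi(Tu)$. Since $\det T=\varepsilon^{|J|}$,
$$\int_\Omega\phi(Tu)^2\,d\pi\le C\varepsilon^\delta\|\phi\|^2. \tag{B.4}$$

Now contract one coordinate at a time, obtaining maps $T_0=I,T_1,\dots,T_{|J|}=T$. By (B.2), $\pi(u)\le C\pi(T_lu)$ on $\Gamma$. Thus every $\zeta\in L^2(\pi)$ satisfies $\int_\Omega\zeta(T_lu)^2d\pi\le C\varepsilon^{-N}\|\zeta\|^2$.

The points $T_{l-1}u$ and $T_lu$ differ by a multiple of one $c_F$. The increment of $\phi$ between them equals that of $\zeta=\phi-g$, for any $g$ constant along $c_F$. Summing the increments and using (B.1),
$$\int_\Omega\{\phi(u)-\phi(Tu)\}^2\,d\pi\le C\varepsilon^{-N}\mathcal E(\phi). \tag{B.5}$$

*Conclusion.* Combine (B.4) and (B.5), sum over $\Gamma$ and $J$, and fix $\varepsilon$ small enough. This gives a bounded set $Q$ and a constant $C_1$ such that
$$\int_{Q^c}\phi^2d\pi\le\tfrac12\|\phi\|^2+C_1\mathcal E(\phi)\qquad\text{for all }\phi\in L^2(\pi).$$
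Enlarge $Q$ to a parallelepiped with edges along $N$ independent vectors $c_F$. Subtract a constant from $\phi$ so that its Lebesgue average over $Q$ is zero.

For a product measure, the variance is at most the sum of the expected one-coordinate conditional variances (Efron and Stein 1981). Apply this to the uniform law on $Q$. Since $\pi$ is bounded above and away from zero there, (B.1) gives $\int_Q\phi^2d\pi\le C_2\mathcal E(\phi)$. Therefore
$$\mathrm{Var}_\pi(\phi)\le\|\phi\|^2\le2(C_1+C_2)\mathcal E(\phi).\qquad∎$$

### B.2 Proof of Theorem 3

We use two observations. The symbol $\asymp$ means equality up to bounded factors.

First, suppose that $0<\pi(A_R)\to0$. Suppose also that each update $P$ in a finite list, started from $\pi(\cdot\mid A_R)$, leaves $A_R$ with probability tending to zero. Gibbs updates are orthogonal projections, so
$$\|(I-P)1_{A_R}\|^2=\langle1_{A_R},(I-P)1_{A_R}\rangle=o\{\pi(A_R)\}.$$
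The centered and normalized indicators are then approximate fixed vectors of every scheme built from the list. Each such scheme has spectral radius one on mean-zero functions.

Second, for $a>b>1$, probability densities with unnormalized form
$$\asymp(1+|s|)^{-a}(1+|s+r|)^{-b} \tag{B.6}$$
are tight as $|r|\to\infty$. Indeed, the total mass is at least of order $|r|^{-b}$. The set $\{|s|>M,\ |s+r|\ge|r|/2\}$ has mass $O(|r|^{-b}M^{1-a})$. The set $\{|s+r|<|r|/2\}$ has mass $O(|r|^{-a})$.

*Parts (a) and (b).* Let $k=|K|$, $l=n-k\ge1$, and $A_R=\{R\le\theta\le2R\}$. Condition on $\theta=r$ and let $r\to\infty$.

For $i\in K$, the variable $x_i-\theta$ is tight by (B.6) with $(a,b)=(3,2)$. For $i\notin K$, the variable $x_i$ is tight. This is because translating the argument of a $t$ density by $s$ changes its value by at most a fixed polynomial factor in $s$, which the normal factor dominates.

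These estimates also give $\pi(\theta)\asymp\theta^{-2k-3l}$. On $A_R$, the conditional density of $\theta$ is therefore $\asymp1/R$. An update with a tight shift thus leaves $A_R$ with vanishing probability. Updates of the $x_i$ given $\theta$ never leave it.

Restrict the tight variables above to a bounded set, and consider an $S$-update. If $S\not\subseteq K$, its shift changes a normal factor and is tight by the same domination. If $S\subseteq K$ and $|S|=j$, the shift has density (B.6) with
$$a=3(k-j),\qquad b=3l+2j .$$

For (a), the non-centered update has $S\not\subseteq K$. The centered update has $a=3(n-1)>3=b$. Both shifts are tight.

For (b), choose $K$ uniformly among sets of size $3n/4$, so that $l=n/4$. A given $S$ with $|S|>l$ lies in $K$ with probability at most $(3/4)^l$. By the union bound, some $K$ contains no such member of $\mathcal L$. For this $K$, every listed $S\subseteq K$ has $j\le l$. Hence $a\ge6l>5l\ge b$, and all the shifts are tight.

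*Part (c).* The posterior is proper, because the factors on a spanning tree are integrable and the others are bounded. The natural parameterizations are the spanning trees on the five items. Each has a vertex $v$ whose removal leaves components of size at most two. Up to a common translation, every coordinate update therefore shifts a set of $j\in\{1,2\}$ items that excludes $v$.

Fix an item $o\ne v$ and put
$$A_R=\{R\le x_v-x_o\le2R,\ \ |x_i-x_o|\le\sqrt R\text{ for }i\ne v\}.$$
On $A_R$, the density is $\asymp R^{-8}$ times the proper posterior density of the other four items' differences. Those differences are thus tight, and $x_v-x_o$ has conditional density $\asymp1/R$.

Each shift has density (B.6) with $a=2j(4-j)>2j=b$. It is therefore tight, and the first observation applies. ∎
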